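# Generalized Information Criteria for Structured Sparse Models at the Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mendes and Pinto introduced a Generalized Information Criterion (GIC) for structured sparse models. Their selection theorem asks the signal to exceed the noise level by a factor $\sqrt r$, where $r$ is the rank or the number of active groups. We remove this factor by giving the observations random complex weights. The result covers analytic convex losses, independent responses with unknown laws, and fixed designs with small leverages and any bounded restricted condition number. The sample size is linear in the model size up to logarithms. For least squares we also show that the worst-case factor for the unweighted GIC is of exact order $r^{1/4}$. Examples include logistic and robust low rank matrix regression.

## 1 Introduction

### 1.1 Overview

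Consider estimating the rank $r$ of a $p_1\times q_1$ regression matrix from $n$ observations. The score has operator norm of order $\lambda=\sqrt{(p_1+q_1)/n}$, so one hopes to detect singular values of that size. The main theorem of Mendes and Pinto [1] asks for singular values of order $\sqrt r\,\lambda$, which is the size of the whole estimation error.

This gap is not only an artifact of the proof. The set of low rank matrices is curved, and so is a nonquadratic score. Both bias the fit, and a correlated design can gather the bias into one spurious singular value. We construct a criterion in which this bias cancels.

### 1.2 Literature review

Information criteria for variable selection are studied in [2, 3, 4]. Zhang, Liu and Yang [5] give recent results for finite collections of linear models under weak design conditions. The framework of [1] builds on decomposable norms [6] and includes the continuum of low rank models.

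Bunea, She and Wegkamp [7] select the rank at the noise level in multivariate linear regression, where the fit is an explicit truncated singular value decomposition. In linear trace regression with a known isotropic Gaussian design, one can debias by sample splitting [8].

For general designs, the closest results we know are the following.

- Gui and Gu [9, Theorem 3.5] treat least squares under restricted strong convexity and smoothness. They require a signal of order $\sqrt r\,\lambda$.
- Carpentier and Kim [10, Theorem 3.1] obtain operator norm error of order $\lambda$ in the linear model. They require a restricted isometry constant of order $r^{-1/2}$, which for Gaussian designs means $n\gtrsim r^2(p_1+q_1)$.
- Fan, Gong and Zhu [11] prove Frobenius bounds for generalized trace regression. Thresholding on the basis of these bounds again requires $\sqrt r\,\lambda$.

We claim no priority for complex randomization as a way to cancel bias. Imaginary Gaussian noise serves this purpose in measurement error models [12, 13], and real random weights underlie the generalized bootstrap [14]. Our proofs also use Lindeberg's replacement method, infimum convolution [15, 16], and chaining arguments for bounded designs [17, 18, 19].

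### 1.3 Contribution

Theorem 1 shows that a weighted GIC selects the true model when the signal exceeds $C\lambda$. This order is optimal for square matrices. The loss need not be quadratic, the errors need not be Gaussian or identically distributed, and the design need not be random or close to an isometry.

Theorem 3 treats the unweighted least squares criterion. It lowers the factor $\sqrt r$ to $r^{1/4}$ and shows that no deterministic penalty does better. It also shows that no method does better if the errors may be dependent.

Our setting is more specific than that of [1]. We use sums of nuclear norms, which include the $\ell_1$, group and nuclear norms. Theorem 1 also assumes an analytic loss with bounded scores, an upper restricted eigenvalue bound, and small leverages. Section 3.1 shows that some addition to the hypotheses of [1] is unavoidable. Like the original GIC, the new criterion involves nonconvex optimization, and we do not claim an efficient algorithm.

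### 1.4 Notation

Let $\Omega$ be the space of real block diagonal matrices with $G$ blocks of sizes $p_j\times q_j$, and let $\Omega_{\mathbb C}$ be its complexification. The pairing $\langle A,D\rangle=\operatorname{tr}(A^\top D)$ is bilinear, without conjugation. The Frobenius, operator and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{op}$ and $\Phi$. We write $\|A\|_{(r)}$ for the Euclidean norm of the $r$ largest singular values of $A$.

For $n\ge3$ and a confidence parameter $x\ge1$, put
$$p=\sum_j(p_j+q_j),\qquad d=\max_j(p_j+q_j)+\log(Gn),\qquad \lambda=\sqrt{(d+x)/n}.$$

## 2 Problem Formulation

We observe responses $y_1,\dots,y_n$ at fixed covariates $X_1,\dots,X_n\in\Omega$. The loss is
$$\mathcal L(\Theta)=\frac1n\sum_{i=1}^n\ell(\langle X_i,\Theta\rangle,y_i).$$

The *type* of a matrix is the vector $\mathbf k$ of its block ranks, and $|\mathbf k|=\sum_jk_j$. The target $\Theta^*\in\Omega$ has type $\mathbf r$, rank $r=|\mathbf r|\ge1$, and smallest nonzero singular value $\mu$. We search over types with $|\mathbf k|\le m$, where $m\ge r$ plays the role of $\psi_n^2$ in [1].

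### 2.1 Generalized Information Criteria

A model subspace prescribes a column space and a row space of dimension $k_j$ in each block. Its squared compatibility constant $\sup\Phi^2(\Theta)/\|\Theta\|^2$ equals $|\mathbf k|$. Let $\mathcal V_{\mathbf k}\subset\Omega$ be the set of matrices of type at most $\mathbf k$. Minimizing the criterion of [1] over the subspaces of a given type yields
$$GIC_{a_n}(\mathbf k)=\inf_{\Theta\in\mathcal V_{\mathbf k}}\mathcal L(\Theta)+a_n|\mathbf k|.$$

If every block is a column, the type is the set of active groups and determines the subspace. For matrix blocks, the singular subspaces vary continuously and cannot be recovered exactly from noisy data. We therefore aim to recover $\mathbf r$ exactly and $\Theta^*$ in operator norm.

### 2.2 The weighted criterion

Draw weights $W_i=4U_ie^{\mathrm i\vartheta_i}$, where $U_i$ is uniform on $[0,1]$ and $\vartheta_i$ has density $(1+\cos\vartheta)/(2\pi)$ on $[-\pi,\pi]$. These variables are independent of each other and of the data. Then $\mathbb EW_i=1$ and $\mathbb EW_i^k=0$ for all $k\ge2$. Hence
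$$\mathbb Ef(W_i)=f(0)+f'(0)\tag{1}$$
for every $f$ holomorphic near the disc $|w|\le4$. On average, each observation thus enters a holomorphic statistic linearly.

Fix $\epsilon\in(0,1/20]$ and $\eta\in(0,1]$. Let $\Pi$ be the projection of $\mathbb C$ onto the strip $|\operatorname{Im}u|\le1/2$. For $Z\in\Omega_{\mathbb C}$, set
$$\mathcal L_W(Z)=\frac1n\sum_i\Big[\operatorname{Re}\{W_i\,\ell(\Pi\langle X_i,Z\rangle,y_i)\}-\epsilon^{-1}\big(|\operatorname{Im}\langle X_i,Z\rangle|-\epsilon\big)_+^2\Big].$$
The projection and the last term are safeguards. They will be inactive at the solution.

Let $\widetilde\Theta$ minimize $\mathcal L$ over real matrices of rank at most $m$, with $\widetilde\Theta=0$ if there is no minimizer. Put $\mathbb B=\{\Theta\in\Omega:\|\Theta-\widetilde\Theta\|\le\eta/2\}$. Let $\mathcal R$ be the set of pairs $(S,T)$ of complex block diagonal square matrices, with blocks of sizes $p_j$ and $q_j$ respectively, such that
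$$\|S-I\|_{op}\le\epsilon,\qquad\|T-I\|_{op}\le\epsilon,\qquad\|S\widetilde\Theta T-\widetilde\Theta\|\le\eta/8.$$

**Definition (Weighted GIC).** With $\inf\emptyset=\infty$,
$$GIC^W_{a_n}(\mathbf k)=\sup_{(S,T)\in\mathcal R}\ \inf_{\Theta\in\mathcal V_{\mathbf k}\cap\mathbb B}\mathcal L_W(S\Theta T)+a_n|\mathbf k|.$$

The penalty is that of [1]. The supremum appears because critical points of a holomorphic function are saddle points of its real part.

## 3 Main Results

### 3.1 Assumptions

Derivatives of $\ell$ are taken in its first argument, and $C_0$ is a large constant.

**Assumption (B1).** Each $\ell(\cdot,y)$ is real and convex on $\mathbb R$. It is holomorphic on $|\operatorname{Im}u|<1$, where $|\ell''|\le B$. The responses are independent. The scores $\ell'(\langle X_i,\Theta^*\rangle,y_i)$ have mean zero and absolute value at most $B$.

**Assumption (B2).** There are $\kappa,K>0$ such that, for all $\Delta\in\Omega$ with rank at most $4m$ and $\|\Delta\|\le\eta$,
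$$\mathbb E[\mathcal L(\Theta^*+\Delta)-\mathcal L(\Theta^*)]\ge\kappa\|\Delta\|^2,\qquad\frac1n\sum_i\langle X_i,\Delta\rangle^2\le K\|\Delta\|^2.$$

For canonical generalized linear models the Taylor remainder of $\mathcal L$ is nonrandom. The first inequality then follows, with half the curvature, from the restricted strong convexity and tolerance conditions of [1, Theorem 1].

**Assumption (B3).** With $\chi=\max_i\|X_i\|_{op}$,
$$n\ge C_0\,m\big\{\chi^2(\log p\,\log^3n+x)+(d+x)/\eta^2\big\}.$$

**Assumption (B4).** $C_0\lambda^2\le a_n\le\mu^2/C_0$.

Such an $a_n$ exists as soon as $\mu\ge C_0\lambda$. The corresponding condition in [1] is $\mu^2\gtrsim r\,a_n$.

**Remark.** A bound on the dual norm of the score, which is all that [1] assumes about the noise, does not suffice. In $\mathbb R^{r+1}$ with the $\ell_1$ norm, put
$$J=r^{-1/2}(1,\dots,1,0)^\top,\qquad E=(0,\dots,0,1)^\top,\qquad H=4I+JE^\top+EJ^\top.$$
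Let $D=\pm(4J-E)$ with a random sign, and let $\theta^*$ be a large multiple of $J$. The loss $\frac12(\theta-\theta^*-D)^\top H(\theta-\theta^*-D)$ has score $\mp15J$ at $\theta^*$. The hypotheses of [1, Theorem 1] hold with curvature $2/5$, zero tolerance and $a_n=5625/r$. However, the full model has loss $0$ and the true model has loss at least $3/2$. That theorem therefore fails as stated for large $r$, and we do not use it.

### 3.2 Model Selection with the weighted GIC

**Theorem 1 (Minimization of the weighted GIC).** *There are $\epsilon_0,C>0$, depending only on $B,\kappa,K$, with the following property. For each $\epsilon\le\epsilon_0$ there is $C_0=C_0(B,\kappa,K,\epsilon)$ such that under (B1)–(B4), with probability at least $1-e^{-x}$,*
$$GIC^W_{a_n}(\mathbf r)<GIC^W_{a_n}(\mathbf k)\quad\text{for all }\mathbf k\ne\mathbf r\text{ with }|\mathbf k|\le m.$$
*On the same event, the supremum and infimum at $\mathbf r$ are attained. The resulting fit $Z=S\Theta T$ is unique, and $\|Z-\Theta^*\|_{op}\le C\lambda$.*

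**Theorem 2 (Model Selection Consistency).** *Fix $B,\kappa,K,\epsilon$. Suppose the hypotheses of Theorem 1 hold with $x=2\log n$ for all large $n$. Then, almost surely, the weighted GIC selects the true type for all large $n$.*

*Proof.* Apply Theorem 1 and the Borel–Cantelli lemma. ∎

### 3.3 Model Selection with the unweighted GIC

Let $y_i=\langle X_i,\Theta^*\rangle+w_i$ and $\ell(u,y)=(u-y)^2/2$. Call $w$ *sub-Gaussian* if $\mathbb Ee^{v^\top w}\le e^{\|v\|^2/2}$ for all $v\in\mathbb R^n$. Its coordinates may be dependent.

**Theorem 3 (The factor $r^{1/4}$).**

*(a) Assume (B2) and sub-Gaussian noise. There is $C_0=C_0(\kappa,K)$ such that, if*
$$C_0(\lambda^2+r\lambda^4/\mu^2)\le a_n\le\mu^2/C_0,$$
*then $\mathbf r$ is the unique minimizer of $GIC_{a_n}$ over $|\mathbf k|\le m$ with probability at least $1-e^{-x}$. Such an $a_n$ exists once $\mu$ exceeds a constant times $r^{1/4}\lambda$.*

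*For (b) and (c), take one square block, $m=r+1$ and $r$ large. Let $\mathcal P_r$ be the set of parameters of rank $r$ or $r+1$ whose nonzero singular values are at least $c\,r^{1/4}\sqrt{d/n}$, for a small absolute constant $c$.*

*(b) Let the $w_i$ be independent random signs or standard normal variables. There is a design satisfying (B2) with $\kappa=\eta=1$ and $K=5$, and (B3) with $x=\log n$, for which the following holds. For every deterministic penalty depending on the rank, penalized least squares selects a wrong rank with probability $1-o(1)$ at some point of $\mathcal P_r$.*

*(c) There is a design satisfying (B2) with absolute constants on which every rank selector errs with probability at least $1/2$, for some point of $\mathcal P_r$ and some sub-Gaussian noise.*

With random signs, Theorem 1 applies to the design in (b). The weighted criterion therefore succeeds there on problems where the original one fails.

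## 4 Examples

### 4.1 Generalized Linear Models with Group Sparsity

The logistic loss $\ell(u,y)=\log(1+e^u)-yu$ has $\ell''=1/(4\cosh^2(u/2))$. Since $|\cosh z|\ge|\cos\operatorname{Im}z|$, a correctly specified logistic model satisfies (B1) with $B=1$.

Take $G$ column blocks of length at most $g$. Under (B2) and (B3), Theorem 1 recovers the active groups when their norms exceed a constant times
$$\sqrt{(g+\log(Gn)+x)/n}.$$
The number of active groups does not appear in this bound.

### 4.2 Low rank matrix regression

Take one $s\times s$ block, with $x\asymp\log n\lesssim s$.

*Binary responses.* Condition on independent sub-Gaussian covariates with a common, unknown, well-conditioned covariance, and let $\|\Theta^*\|$ be bounded. Standard bounds give (B2) and $\chi^2\lesssim s$ with high probability; see [20, Chapters 6, 9 and 10]. Theorem 1 then selects the rank when
$$n\gtrsim ms\log^4n,\qquad\mu\gtrsim\sqrt{s/n}.$$
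Since $r\mu^2\le\|\Theta^*\|^2$, the earlier requirement $\mu\gtrsim\sqrt{rs/n}$ cannot hold here unless $n\gtrsim r^2s$.

*Heavy tails.* In the linear model, the loss $\log\cosh(u-y)$ satisfies (B1) with $B=4$ for any independent symmetric errors, including Cauchy errors.

*Least squares.* Independent centered errors bounded by one satisfy (B1). Independent sub-Gaussian errors cost a factor $t=\sqrt{2(x+\log2n)}$ in the signal condition. To see this, enlarge $\{|w_i|>t\}$ by independent randomization to an event of probability $e^{-x}/n$. On that event, replace $w_i$ by its conditional mean, which is at most $t$ in absolute value by Jensen's inequality. The data change with probability at most $e^{-x}$, and (B1) holds after dividing the responses by $t$.

*Optimality.* Repeat each covariate $s\,e_ae_b^\top$ equally often, with $n=s^6$ and standard normal errors. For large $s$, the log-cosh loss satisfies (B1)–(B3) with $\eta=1/s$. To a diagonal parameter of rank $r\le s/2$, add $\mu uv^\top$, where $u,v$ are independent normalized sign vectors on $k=\lfloor s/2\rfloor$ unused coordinates. With independent copies $u',v'$, the likelihood ratio has second moment
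$$\mathbb E\exp\{n\mu^2\langle u,u'\rangle\langle v,v'\rangle\}\le(1-n^2\mu^4/k^2)^{-1/2}.$$
By the usual second moment argument, no selector is uniformly consistent when $n\mu^2\le k/2$.

## 5 Proofs

Constants $C$ may change from line to line. They depend only on $B,\kappa,K$, and not on $\epsilon$ or $C_0$. Write
$$\ell_i(u)=\ell(\langle X_i,\Theta^*\rangle+u,y_i),\qquad R_i(t)=\ell_i(t)-\ell_i(0)-\ell_i'(0)t.$$
Cauchy's estimate gives $|\ell_i'''|\le2B$ on $|\operatorname{Im}u|\le1/2$.

The real and imaginary parts of a complex matrix of rank at most $2m$ have rank at most $4m$. The upper bound in (B2) therefore extends to such matrices. By duality,
$$\Big\|\frac1n\sum_iz_iX_i\Big\|_{(r)}^2\le\frac Kn\sum_i|z_i|^2\qquad(z\in\mathbb C^n).\tag{2}$$

Using $1/4$-nets of spheres, fix a set $\mathcal N\subset\Omega$ of at most $9^d$ unit rank one matrices such that $\|M\|_{op}\le2\max_{E\in\mathcal N}|\langle E,M\rangle|$ for all $M\in\Omega$.

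### 5.1 Auxiliary lemmas

Choose real orthonormal bases in each block, and order the indices so that $\Theta^*=\operatorname{diag}(\Sigma,0)$ with $\Sigma$ of size $r\times r$. Partition all matrices accordingly. The operations below preserve the original block structure. Let $\mathcal T=\{D\in\Omega_{\mathbb C}:D_{22}=0\}$, and write $D=D_{\mathcal T}+D_{22}$.

Suppose $\|Z-\Theta^*\|_{op}\le\mu/2$, and put $P=Z_{21}Z_{11}^{-1}$ and $Q=Z_{11}^{-1}Z_{12}$. Then $Z$ has type $\mathbf r$ exactly when $Z_{22}=Z_{21}Z_{11}^{-1}Z_{12}$. Such matrices are thus parametrized holomorphically by $Z_{\mathcal T}$. For them, the stationarity equations $Z^\top\Gamma=0$ and $\Gamma Z^\top=0$ are equivalent to
$$F(Z,\Gamma):=\begin{pmatrix}\Gamma_{11}+P^\top\Gamma_{21}&\Gamma_{12}+P^\top\Gamma_{22}\\ \Gamma_{21}+\Gamma_{22}Q^\top&0\end{pmatrix}=0.$$

**Lemma 1 (Stability).** *Let $\mathcal H$ be a linear map on $\Omega_{\mathbb C}$. Suppose $\operatorname{Re}\langle\bar D,\mathcal HD\rangle\ge\kappa'\|D\|^2$ on $\mathcal T$, and $\|\mathcal HD\|_{(r)}\le K'\|D\|$ whenever $D$ has rank at most $2r$. There are $\delta_0,C$, depending only on $\kappa',K'>0$, such that the following holds for $\delta\le\delta_0$.*

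*Let $Z,\tilde Z$ have type $\mathbf r$, and put $\Delta=Z-\tilde Z$. Suppose $Z-\Theta^*$, $\tilde Z-\Theta^*$, $\Gamma$ and $\tilde\Gamma$ have operator norm at most $\delta\mu$, and $\Gamma-\tilde\Gamma=\mathcal H\Delta+M$. Then $\|\Delta_{22}\|\le C\delta\|\Delta_{\mathcal T}\|$ and*
$$\|\Delta\|+\|\Gamma-\tilde\Gamma\|_{(r)}\le C\big(\|M\|_{(r)}+\|F(Z,\Gamma)-F(\tilde Z,\tilde\Gamma)\|\big).$$

*Proof.* The matrices $P,Q,\tilde P,\tilde Q$ have operator norm at most $2\delta$ and rank at most $r$. From $P-\tilde P=(\Delta_{21}-\tilde P\Delta_{11})Z_{11}^{-1}$ and its analogue for $Q$,
$$\|P-\tilde P\|+\|Q-\tilde Q\|\le C\|\Delta\|/\mu.$$
Since $(-P\ \ I)Z=0$ and $\tilde Z\binom{-\tilde Q}{I}=0$,
$$\Delta_{22}=P\Delta_{12}+\Delta_{21}\tilde Q-P\Delta_{11}\tilde Q.$$
This proves the first claim.

Let $f=\|F(Z,\Gamma)-F(\tilde Z,\tilde\Gamma)\|$. Subtract the two expressions for $F$, and use $\|P^\top A\|\le\|P\|_{op}\|A\|_{(r)}$ and its analogue for $Q$. This gives
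$$\|(\Gamma-\tilde\Gamma)_{\mathcal T}\|\le f+C\delta\big(\|\Gamma-\tilde\Gamma\|_{(r)}+\|\Delta\|\big).$$
Also $\|\Gamma-\tilde\Gamma\|_{(r)}\le K'\|\Delta\|+\|M\|_{(r)}$.

Now pair $\mathcal H\Delta_{\mathcal T}=\Gamma-\tilde\Gamma-M-\mathcal H\Delta_{22}$ with $\bar\Delta_{\mathcal T}$. Both $\Delta_{\mathcal T}$ and $\Delta_{22}$ have rank at most $2r$, so
$$\kappa'\|\Delta_{\mathcal T}\|\le f+C\|M\|_{(r)}+C\delta\|\Delta_{\mathcal T}\|.$$
For small $\delta_0$ the last term is absorbed. ∎

For a type $\mathbf k$, put $k_-=\sum_j(r_j-k_j)_+$ and $k_+=\sum_j(k_j-r_j)_+$.

**Lemma 2 (The linear term).** *Let $Z$ have type $\mathbf r$, with $\|Z-\Theta^*\|_{op}\le\mu/2$. Let $F(Z,\Gamma)=0$ and $\|\Gamma\|_{op}\le\kappa\mu/8$. If $Z+D$ has type at most $\mathbf k$, then*
$$|\operatorname{Re}\langle\Gamma,D\rangle|\le\frac\kappa8\|D\|^2-\frac{\kappa\mu^2}{32}k_-+\frac2\kappa\|\Gamma\|_{op}^2k_+.$$

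*Proof.* Put $N=\pm(4/\kappa)\bar\Gamma$. By stationarity, the row and column spaces of $N$ are Hermitian orthogonal to those of $Z$. The nonzero singular values of $Z+N$ are therefore those of $Z$, which are at least $\mu/2$, together with those of $N$, which are at most $\mu/2$. The Eckart–Young theorem in each block gives
$$\|(Z+N)-(Z+D)\|^2\ge\|N\|^2+\frac{\mu^2}4k_--\|N\|_{op}^2k_+.$$
Expand the left side and use both signs. ∎

The next lemma explains the factors $U_i$ in the weights. They give concentration without convexity, even for discrete data.

**Lemma 3 (Concentration).** *Let $\xi_1,\dots,\xi_n$ take values in the unit ball of a separable Banach space, and let $U_1,\dots,U_n$ be uniform on $[0,1]$, all independent. Let $f$ be real and $1$-Lipschitz for the metric $(\sum_i\|z_i-\tilde z_i\|^2)^{1/2}$. Then $Y=f(U_1\xi_1,\dots,U_n\xi_n)$ satisfies*
$$\mathbb P(|Y-\mathbb EY|>t)\le2e^{-t^2/20}.$$

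*Proof.* For a bounded continuous $\varphi$ on the unit ball, let
$$\mathcal Q\varphi(z)=\inf_{\|\tilde z\|\le1}\{\varphi(\tilde z)+\|z-\tilde z\|^2/20\}.$$
We first show that, under the law of a single $U_i\xi_i$,
$$\mathbb Ee^{\mathcal Q\varphi}\le e^{\mathbb E\varphi}.\tag{3}$$
The function $q=\mathcal Q\varphi$ is $1/5$-Lipschitz. After subtracting a constant, $q(0)=0$ and $|q|\le1/5$. Then $\log\mathbb Ee^q\le\mathbb Eq+\mathbb Eq^2$, so it suffices to prove $\mathbb E(\varphi-q)\ge\mathbb Eq^2$.

Fix $\xi_i$, and regard $\varphi$ and $q$ as functions of $s=U_i\in[0,1]$. Let $\omega\le1/5$ be the oscillation of $q$ on $[0,1]$, and put $h=2\omega$. By definition,
$$\varphi(s)\ge\max_{|s'-s|\le h}q(s')-h^2/20.$$
For $\min q+h/5<t<\max q$, the set $\{q>t\}$ is nonempty and its complement has measure at least $h$. Passing to its $h$-neighborhood in $[0,1]$ thus adds measure at least $h$. Integrating over $t$,
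$$\int_0^1(\varphi-q)\ge h(\omega-h/5)-h^2/20=\omega^2\ge\int_0^1q^2.$$
This proves (3).

Inequality (3) extends to products. With subscripts denoting coordinates,
$$\mathbb E_1\mathbb E_2e^{\mathcal Q_2\mathcal Q_1\varphi}\le\mathbb E_1e^{\mathbb E_2\mathcal Q_1\varphi}\le\mathbb E_1e^{\mathcal Q_1\mathbb E_2\varphi}\le e^{\mathbb E\varphi},$$
and one iterates. Finally, $\mathcal Q_1\cdots\mathcal Q_n(tf)\ge tf-5t^2$ for real $t$. Hence $\mathbb Ee^{t(Y-\mathbb EY)}\le e^{5t^2}$, and Chernoff's bound applies. ∎

**Lemma 4 (Curvature).** *Assume (B1)–(B3). Let $\phi_i$ be independent random real functions with $\mathbb E\phi_i=\mathbb ER_i$, $\phi_i(0)=\phi_i'(0)=0$ and $|\phi_i''|,|\phi_i'''|\le8B$. With probability at least $1-e^{-x}/(16n^2)$, every $\Delta$ as in (B2) satisfies*
$$\frac1n\sum_i\phi_i(\langle X_i,\Delta\rangle)\ge\frac\kappa2\|\Delta\|^2,\qquad\frac1n\sum_i\phi_i''(0)\langle X_i,\Delta\rangle^2\ge\kappa\|\Delta\|^2.$$

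*Proof.* Let $\mathcal S$ be the set of vectors $t=(\langle X_i,\Delta\rangle)_i$ with $\|\Delta\|=1$ and rank at most $4m$. They satisfy $\|t\|_2^2\le Kn$ and $\|t\|_\infty\le b:=2\sqrt m\chi$. We claim that the $\ell_\infty$ covering numbers of $\mathcal S$ obey, for $0<u\le1$,
$$\log N(\mathcal S,bu)\le\min\{2u^{-2}\log p\,\log(2n+1),\ n\log(3/u)\}.\tag{4}$$

The second bound comes from a grid. For the first we use the mistake bound argument of [19]. Rescale so that $\Phi(\Delta)\le1$ and $\|X_i\|_{op}\le1$, and let
$$\Lambda(M)=\log\operatorname{tr}\exp\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}.$$
Then $\Lambda(0)=\log p$ and $\Lambda(M)\ge\|M\|_{op}$. Moreover, by [21],
$$\Lambda(M+A)\le\Lambda(M)+\langle\nabla\Lambda(M),A\rangle+\|A\|_{op}^2/2.$$
Start at $M=0$. While $|\langle X_i,\nabla\Lambda(M)-\Delta\rangle|>u$ for some $i$, one of the steps $\pm uX_i$ lowers the nonnegative quantity $\Lambda(M)-\langle M,\Delta\rangle$ by at least $u^2/2$. The process stops within $2u^{-2}\log p$ steps. Counting its possible endpoints proves (4).

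For $s\in(0,1]$, put $\phi_{i,s}(t)=\phi_i(st)/s^2$ and
$$Y_s=\sup_{t\in\mathcal S}\Big|\frac1n\sum_i(\phi_{i,s}-\mathbb E\phi_{i,s})(t_i)\Big|.$$
Since $|\phi_{i,s}'(t)|\le8B|t|$, the symmetrized process has sub-Gaussian increments of scale $C\|t-\tilde t\|_\infty/\sqrt n$. Dudley's integral, split at $u=1/n$, gives
$$\mathbb EY_s\le Cb\sqrt{\log p\,\log^3n/n}\le\kappa/8.$$

The functional Hoeffding inequality [20, Theorem 3.26] states that $\mathbb P(Y_s\ge\mathbb EY_s+z)\le e^{-z^2/(4v)}$, where $v$ bounds the sum of the squared ranges of the summands uniformly in $t$. Here
$$v\le C\sup_{t\in\mathcal S}\sum_it_i^4/n^2\le Cb^2/n.$$
By (B3), with the stated probability, $Y_s\le\kappa/4$ for all $s\in\{1/n,2/n,\dots,1\}$.

Finally, $|\partial_s\phi_{i,s}(t)|\le C|t|^3$, so $Y_s$ is $Cb$-Lipschitz in $s$. Hence $Y_s\le\kappa/2$ for all $s$. Together with (B2), this gives the first inequality. The second follows by letting $\Delta$ tend to zero along a ray. ∎

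### 5.2 An accurate stationary point

**Proposition 5.** *Under (B1)–(B4), with probability at least $1-e^{-x}/4$, there is $Z\in\Omega_{\mathbb C}$ of type $\mathbf r$ with the following properties. Put $u_i=\langle X_i,Z-\Theta^*\rangle$ and $\Gamma=\frac1n\sum_iW_i\ell_i'(u_i)X_i$. Then $F(Z,\Gamma)=0$ and*
$$\|Z-\Theta^*\|_{op}+\|\Gamma\|_{op}\le C\lambda,\qquad\max_i|u_i|\le C\sqrt{r\chi^2(\log n+x)/n}.\tag{5}$$

*Proof.* **Step 1: the solution map.** Let $\mathcal A$ be the separable Banach space of functions continuous on $|u|\le1/2$ and holomorphic inside, with the supremum norm. For $g\in\mathcal A^n$, define
$$\Gamma(g,Z)=\frac1n\sum_ig_i(\langle X_i,Z-\Theta^*\rangle)X_i,$$
$$\gamma(g)=\min_{D\in\mathcal T,\ \|D\|=1}\frac1n\sum_i\operatorname{Re}g_i'(0)\,|\langle X_i,D\rangle|^2,$$
$$\nu(g,Z)=\max\Big\{\frac{\|Z-\Theta^*\|_{op}}\mu,\ \frac{\|\Gamma(g,Z)\|_{op}}\mu,\ \max_i|\langle X_i,Z-\Theta^*\rangle|\Big\}.$$
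Fix a small $\delta=\delta(B,\kappa,K)\le1/4$. Call $Z$ a *root* of $g$ if it has type $\mathbf r$, $\nu(g,Z)<\delta$ and $F(Z,\Gamma(g,Z))=0$. Let $\mathcal D$ be the set of $g$ that have a root and satisfy
$$\max_i\|g_i\|<9B,\qquad\gamma(g)>\kappa/2.\tag{6}$$

Suppose $g$ satisfies (6). Let $Z,\tilde Z$ have type $\mathbf r$, with $\nu(g,Z)<\delta$ and $\nu(\tilde g,\tilde Z)<\delta$. Then
$$\Gamma(g,Z)-\Gamma(g,\tilde Z)=\mathcal H(Z-\tilde Z),\qquad\mathcal HD=\frac1n\sum_ic_i\langle X_i,D\rangle X_i,$$
where $c_i$ is an average of $g_i'$ over a segment in $|u|<\delta$. By Cauchy's estimates, $|c_i|\le C$ and $|c_i-g_i'(0)|\le C\delta$. For small $\delta$, Lemma 1 thus applies with $\kappa'=\kappa/4$ and $M=\Gamma(g,\tilde Z)-\Gamma(\tilde g,\tilde Z)$.

Taking $\tilde g=g$ shows that the root $Z(g)$ is unique. It also shows that the derivative of $Z_{\mathcal T}\mapsto F(Z,\Gamma(g,Z))$, a map from $\mathcal T$ to itself, is injective at the root. By the holomorphic implicit function theorem, $\mathcal D$ is open and $Z(\cdot)$ is holomorphic on it.

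Write $\Gamma(g)=\Gamma(g,Z(g))$. By Lemma 1 and (2), any two points $g,\tilde g\in\mathcal D$ satisfy
$$\|Z(g)-Z(\tilde g)\|+\|\Gamma(g)-\Gamma(\tilde g)\|_{op}\le C\Big(\frac1n\sum_i\|g_i-\tilde g_i\|^2\Big)^{1/2}.\tag{7}$$
If they differ in only one coordinate, $M$ is a multiple of one $X_i$, and the left side is at most $C\sqrt r\chi/n$.

**Step 2: changing one observation.** Call $g\in\mathcal D$ *safe* if $\gamma(g)\ge\kappa$ and $\nu(g,Z(g))\le\delta/2$. We claim that replacing one coordinate of a safe $g$ by any function of norm less than $9B$ gives a point of $\mathcal D$.

Move along the segment joining the two points. The value of $\gamma$ changes by at most $Cr\chi^2/n$, so (6) holds throughout by (B3). The part of the segment in $\mathcal D$ is nonempty and relatively open. On this part,
$$\nu\le\frac\delta2+\frac{C\sqrt r\chi}{n\mu}+\frac{Cr\chi^2}n\le\frac{3\delta}4,$$
by (B3) and $\mu\ge n^{-1/2}$. The roots are bounded and their limits are again roots, so this part is also closed. The claim follows.

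**Step 3: the functionals to be controlled.** Consider the real and imaginary parts of
$$\sqrt n\langle E,Z(g)-\Theta^*\rangle,\qquad\sqrt n\langle E,\Gamma(g)\rangle,\qquad\sqrt{\frac n{r\chi^2}}\,\langle X_i,Z(g)-\Theta^*\rangle,$$
for $E\in\mathcal N$ and $i\le n$. By (7), each is $C$-Lipschitz on $\mathcal D$ for the metric of Lemma 3. Extend each to a $C$-Lipschitz function on $\mathcal A^n$ by McShane's formula. Let $f$ denote any of these extensions.

For $0\le j\le n$, define
$$g^{(j)}=\big(W_1\ell_1',\dots,W_j\ell_j',\ W_{j+1}\mathbb E\ell_{j+1}',\dots,W_n\mathbb E\ell_n'\big).$$
Its coordinates have norm at most $8B$. Let $\mathcal E_j$ be the event that $g^{(j)}\in\mathcal D$, that $\gamma(g^{(j)})\ge\kappa$, and that $Z(g^{(j)})$ and $\Gamma(g^{(j)})$ satisfy (5). By (B3) and (B4), $g^{(j)}$ is safe on $\mathcal E_j$.

Put $q=e^{-x}/(8n^2)$. We prove by induction that
$$\mathbb P(\mathcal E_j^c)\le(j+1)q.\tag{8}$$
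Apply Lemma 4 with $\phi_i=\operatorname{Re}(W_i)R_i$ for $i\le j$ and $\phi_i=\operatorname{Re}(W_i)\mathbb ER_i$ for $i>j$. It gives $\mathbb P(\gamma(g^{(j)})<\kappa)\le q/2$ for each $j$.

Since $\mathbb E\ell_i'(0)=0$, the matrix $\Theta^*$ is a root of $g^{(0)}$, with zero score. This proves (8) for $j=0$. Also $f(g^{(0)})=0$ on $\mathcal E_0$, so the Lipschitz property gives $|\mathbb Ef(g^{(0)})|\le C\sqrt n\,q$.

**Step 4: cancellation of the bias.** The vectors $g^{(j-1)}$ and $g^{(j)}$ agree outside coordinate $j$. Condition on these common coordinates. Except on an event of probability at most $\mathbb P(\mathcal E_{j-1}^c)$, the conditional probability of $\mathcal E_{j-1}$ is positive, so they have a safe completion.

In that case, by Step 2, $f$ as a function of coordinate $j$ is the real part of a holomorphic function $\varphi$ on the open ball of radius $9B$ in $\mathcal A$. Identity (1) and the linearity of the derivative $D\varphi(0)$ give
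$$\mathbb E\varphi(W_j\ell_j')=\varphi(0)+D\varphi(0)[\mathbb E\ell_j']=\mathbb E\varphi(W_j\mathbb E\ell_j').$$
On the exceptional event, $|f(g^{(j)})-f(g^{(j-1)})|\le C$. Therefore
$$|\mathbb Ef(g^{(j)})-\mathbb Ef(g^{(j-1)})|\le C\,\mathbb P(\mathcal E_{j-1}^c).$$

If (8) holds for all indices below $j$, summing gives $|\mathbb Ef(g^{(j)})|\le Cn^2q\le C$. Lemma 3 now yields
$$\mathbb P\big(|f(g^{(j)})|>C\sqrt t\big)\le2e^{-t}\qquad(t\ge1),$$
with $C$ independent of $j$.

Take $t=C(d+x)$ for the functionals indexed by $\mathcal N$, and $t=C(\log n+x)$ for the others. Their total failure probability is at most $q/2$. On $\mathcal E_{j-1}$, Step 2 gives $g^{(j)}\in\mathcal D$, where the extensions agree with the original functionals. Hence $\mathbb P(\mathcal E_j^c)\le\mathbb P(\mathcal E_{j-1}^c)+q$, which proves (8). The proposition is the case $j=n$. ∎

### 5.3 Proof of Theorem 1

**Step 1: localization.** Work on the intersection of the following events:

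- the event of Proposition 5;
- the events of Lemma 4 for $\phi_i=R_i$ and for $\phi_i=\operatorname{Re}(W_i)R_i$;
- the event $\|\nabla\mathcal L(\Theta^*)\|_{op}\le C\lambda$.

The last has probability at least $1-e^{-x}/4$ by Hoeffding's inequality on $\mathcal N$. The intersection thus has probability at least $1-e^{-x}$.

For real $\Delta$ of rank at most $2m$ with $\|\Delta\|=\eta/32$, (B3) gives
$$\mathcal L(\Theta^*+\Delta)-\mathcal L(\Theta^*)\ge\frac\kappa2\|\Delta\|^2-C\lambda\sqrt m\|\Delta\|>0.$$
By convexity along rays, $\widetilde\Theta$ exists and $\|\widetilde\Theta-\Theta^*\|\le\eta/32$. For large $C_0$, (5) gives $\|Z-\Theta^*\|\le\eta/32$, $\max_i|u_i|\le\epsilon$, and the hypotheses of Lemma 2.

For $(S,T)\in\mathcal R$, we have $\|SAT-A\|\le3\epsilon\|A\|$ for every $A$. Moreover,
$$\|S^{-1}ZT^{-1}-\widetilde\Theta\|\le\eta/4,\qquad\|S\Theta T-Z\|\le\eta\quad(\Theta\in\mathbb B).\tag{9}$$

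**Step 2: the saddle shape.** Let $D\in\Omega_{\mathbb C}$ have rank at most $2m$ and $\|D\|\le\eta$. Put
$$\rho(D)=\mathcal L_W(Z+D)-\mathcal L_W(Z)-\operatorname{Re}\langle\Gamma,D\rangle.$$
We claim that, for small $\epsilon_0$,
$$\rho(D)\ge\frac\kappa4\|D\|^2\quad\text{if }\|\operatorname{Im}D\|\le10\epsilon\|D\|,\tag{10}$$
$$\rho(D)\le-\frac\kappa4\|D\|^2\quad\text{if }\|\operatorname{Re}D\|\le10\epsilon\|D\|.\tag{11}$$

Fix $i$, and write $u=u_i$ and $v=\langle X_i,D\rangle=\alpha+\mathrm i\beta$. Then $\rho(D)$ is the average of the terms
$$\rho_i=\operatorname{Re}(W_iV)-\epsilon^{-1}(|\operatorname{Im}u+\beta|-\epsilon)_+^2,\qquad V=\ell_i(\Pi(u+v))-\ell_i(u)-\ell_i'(u)v.$$
We have $\Pi(u+v)=u+\alpha+\mathrm i\beta'$ with $\beta'$ between $0$ and $\beta$. Also $\beta'=\beta$ unless $|\beta|>1/4$, so $|\beta-\beta'|\le4\beta^2$. Expand at $u+\alpha$, and use the bounds on $\ell_i'(u)$, $\ell_i''$ and $\ell_i'''$. This gives
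$$|V-R_i(\alpha)|\le C(\epsilon\alpha^2+|\alpha\beta|+\beta^2).$$
In particular $|V|\le C|v|^2$, and
$$\rho_i\ge\operatorname{Re}(W_i)R_i(\alpha)-C\epsilon\alpha^2-C\beta^2/\epsilon.$$
Under the condition in (10), Lemma 4 and (B2) give $\rho(D)\ge\frac\kappa2\|\operatorname{Re}D\|^2-C\epsilon\|D\|^2$. This proves (10).

For the other direction, we show that
$$\rho_i\le-\tfrac12\operatorname{Re}(W_i)\ell_i''(0)\beta^2+C\epsilon\beta^2+C\alpha^2/\epsilon.\tag{12}$$
There are three cases.

- If $|v|\le6\epsilon$, the projection is inactive and $V=\frac12\ell_i''(0)v^2+O(\epsilon|v|^2)$. This implies (12).
- If $|\alpha|\ge|\beta|$, both $|V|$ and $\beta^2$ are at most $C\alpha^2$.
- Otherwise $|\beta|>4\epsilon$ and $|\beta|>|\alpha|$. The subtracted term is then at least $\beta^2/(4\epsilon)$. For small $\epsilon$, this exceeds $|W_i|(|V|+B\beta^2)$.

Under the condition in (11), averaging (12) and using the second inequality of Lemma 4 gives $\rho(D)\le-\frac\kappa2\|\operatorname{Im}D\|^2+C\epsilon\|D\|^2$. This proves (11).

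**Step 3: a lower bound for every type.** We have $Z=S_0\Theta^*T_0$, where
$$S_0=\begin{pmatrix}Z_{11}\Sigma^{-1}&0\\Z_{21}\Sigma^{-1}&I\end{pmatrix},\qquad T_0=\begin{pmatrix}I&Q\\0&I\end{pmatrix}.$$
Both matrices are within $C\lambda/\mu\le\epsilon$ of the identity in operator norm. Also $\|S_0\widetilde\Theta T_0-\widetilde\Theta\|\le(1+3\epsilon)\eta/32$. Thus $(S_0,T_0)\in\mathcal R$.

Let $(S,T)\in\mathcal R$ be any pair with $Z=S\Theta_0T$ for a real $\Theta_0$. For $\Theta\in\mathcal V_{\mathbf k}\cap\mathbb B$, the matrix $D=S(\Theta-\Theta_0)T$ satisfies the condition in (10). Lemma 2 then gives
$$\mathcal L_W(S\Theta T)-\mathcal L_W(Z)\ge\frac\kappa8\|D\|^2+\frac{\kappa\mu^2}{32}k_--C\lambda^2k_+.\tag{13}$$

**Step 4: an upper bound for the true type.** Let $(S,T)\in\mathcal R$ be arbitrary. Put $Y=S^{-1}ZT^{-1}$ and $S_1=S_0^{-1}S$, and define
$$\Theta=(\operatorname{Re}S_1)^{-1}\operatorname{Re}(S_1Y)=\operatorname{Re}Y-(\operatorname{Re}S_1)^{-1}(\operatorname{Im}S_1)\operatorname{Im}Y.$$
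Since $\operatorname{Re}(S_1Y)=\Theta^*\operatorname{Re}(T_0T^{-1})$, we have $\Theta\in\mathcal V_{\mathbf r}$.

The matrix $(\operatorname{Re}S_1)^{-1}\operatorname{Im}S_1$ has operator norm at most $3\epsilon$. Hence $\Theta\in\mathbb B$ by (9), and $\|\operatorname{Re}(\Theta-Y)\|\le3\epsilon\|\Theta-Y\|$. It follows that $D=S(\Theta-Y)T=S\Theta T-Z$ satisfies the condition in (11). By Lemma 2,
$$\mathcal L_W(S\Theta T)\le\mathcal L_W(Z)-\frac\kappa8\|D\|^2.\tag{14}$$

**Step 5: conclusion.** Inequalities (13) and (14) show that $GIC^W_{a_n}(\mathbf r)=\mathcal L_W(Z)+a_nr$, attained at $(S_0,T_0,\Theta^*)$. For $\mathbf k\ne\mathbf r$, (13) and (B4) give
$$GIC^W_{a_n}(\mathbf k)-GIC^W_{a_n}(\mathbf r)\ge\Big(\frac{\kappa\mu^2}{32}-a_n\Big)k_-+(a_n-C\lambda^2)k_+>0.$$
At any maximizing pair for $\mathbf r$, (14) forces $D=0$. Then (13) applies to that pair and shows that its only minimizing fit is $Z$. The error bound is (5). ∎

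### 5.4 Proof of Theorem 3

All matrices in this section are real. Put $\mathcal HD=\frac1n\sum_i\langle X_i,D\rangle X_i$ and $N=\frac1n\sum_iw_iX_i$.

**Part (a).** Let $H\in\mathcal T$ solve $(\mathcal HH-N)_{\mathcal T}=0$. By (B2) and (2), for $E\in\mathcal N$, both $\langle E,H\rangle$ and $\langle E,\mathcal HH-N\rangle$ are linear forms in $w$ of norm at most $C/\sqrt n$. So, with probability at least $1-e^{-x}$,
$$\|H\|_{op}+\|\mathcal HH-N\|_{op}\le C\lambda.$$

For $t\in[0,1]$, put $\Gamma_t(Z)=\mathcal H(Z-\Theta^*)-tN$. Let $Z_t^0$ be the matrix of type $\mathbf r$ whose $\mathcal T$-part is $\Theta^*+tH$, and put $\zeta=\sqrt r\lambda^2/\mu$. Its factors $P,Q$ have Frobenius norm at most $C\sqrt r\lambda/\mu$, and $\|(Z_t^0)_{22}\|\le C\zeta$. Since $\Gamma_t(Z_t^0)=t(\mathcal HH-N)+\mathcal H(Z_t^0)_{22}$,
$$\|Z_t^0-\Theta^*\|_{op}+\|\Gamma_t(Z_t^0)\|_{op}\le C(\lambda+\zeta),\qquad\|F(Z_t^0,\Gamma_t(Z_t^0))\|\le C\zeta.\tag{15}$$

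Consider the set of $t$ for which $F(Z,\Gamma_t(Z))=0$ has a solution of type $\mathbf r$ with $\|Z-\Theta^*\|_{op}$ and $\|\Gamma_t(Z)\|_{op}$ less than $\delta_0\mu$. It contains $0$. It is open by Lemma 1 and the implicit function theorem. By Lemma 1 and (15), both norms are in fact at most $C(\lambda+\zeta)\le\delta_0\mu/2$. The set is therefore closed, and it contains $1$.

Let $Z$ be the solution at $t=1$. For $D$ of rank at most $2m$,
$$\mathcal L(Z+D)-\mathcal L(Z)\ge\langle\Gamma_1(Z),D\rangle+\kappa\|D\|^2.$$
Lemma 2 gives, for $\mathbf k\ne\mathbf r$,
$$GIC_{a_n}(\mathbf k)-GIC_{a_n}(\mathbf r)\ge\Big(\frac{\kappa\mu^2}{32}-a_n\Big)k_-+\big(a_n-C(\lambda^2+\zeta^2)\big)k_+>0.$$

**Part (b).** Let $s=2r+1$, $J=r^{-1/2}\operatorname{diag}(0_r,I_r,0)$ and $E=\operatorname{diag}(0_{2r},1)$. Define
$$\mathcal H_0D=3D+D^\top,\qquad\mathcal HD=\mathcal H_0D+\langle J,D\rangle E+\langle E,D\rangle J.$$
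The spectrum of $\mathcal H$ lies in $[2,5]$, and $\mathcal H_0^{-1}D=(3D-D^\top)/8$. Repeat each covariate $s\mathcal H^{1/2}(e_ae_b^\top)$ exactly $s^2$ times. Then $n=s^4$, the Gram operator is $\mathcal H$, $\chi^2\le5s^2$ and $d\asymp r$. So (B2) and (B3) hold for large $r$.

Measure parameters in units of $\sqrt{r/n}$. Then $N=\mathcal H^{1/2}\xi$, where $\xi$ has independent sub-Gaussian entries of variance $1/r$. The statements below hold with probability $1-o(1)$. In particular, $\|N\|_{op}\le C$. By the basic inequality for least squares, the fit of the true rank has Frobenius error at most $C\sqrt r$.

*First parameter.* Let $\Theta^*=\mu\operatorname{diag}(I_r,0)$ with $\mu=c_0r^{1/4}$. Let $\widehat\Theta$ be the rank $r$ fit, $\Delta=\widehat\Theta-\Theta^*$ and $\Gamma=\mathcal H\Delta-N$. We claim that $\|\Gamma\|_{op}>\delta\mu/2$, for suitable small absolute constants $\delta$ and $c_0$.

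Suppose not, and put $j=\langle J,\Delta\rangle$ and $e=\langle E,\Delta\rangle$. Since $|e|\le C\sqrt r$, for large $r$,
$$\|\Delta+jE/4\|_{op}=\|\mathcal H_0^{-1}(N+\Gamma-eJ)\|_{op}\le C+\delta\mu/4\le\delta\mu/3.$$
As $\widehat\Theta$ has rank at most $r$, Weyl's inequality gives $\min(\mu,|j|/4)\le\delta\mu/3$. Therefore
$$|j|\le4\delta\mu/3,\qquad|e|\le\|\Delta\|_{op}<\delta\mu.\tag{16}$$
So $\widehat\Theta$ has rank $r$, and $F(\widehat\Theta,\Gamma)=0$ by optimality.

Put $H=\mathcal H_0^{-1}N_{\mathcal T}=\mathcal H_0^{-1/2}\xi_{\mathcal T}$, so that $\|H\|_{op}\le C$. Let $Z^0$ be the rank $r$ matrix with $\mathcal T$-part $\Theta^*+H$, and let $\Gamma^0=\mathcal H_0(Z^0-\Theta^*)-N$. Both $Z^0-\Theta^*$ and $\Gamma^0$ have operator norm at most $C$. As in (15), $\|F(Z^0,\Gamma^0)\|\le C\sqrt r/\mu$. Lemma 1, with $\mathcal H_0$ and $M=jE+eJ$, gives
$$|j-\langle J,Z^0\rangle|\le\|\widehat\Theta_{22}-Z^0_{22}\|\le C\delta(\mu+\sqrt r/\mu).$$

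On the other hand, $Z^0_{22}=H_{21}(\mu I+H_{11})^{-1}H_{12}$, so
$$\langle J,Z^0\rangle=\frac1{\mu\sqrt r}\sum_{b\le r<a\le2r}H_{ab}H_{ba}+O(\sqrt r/\mu^2).$$
The $r^2$ summands are independent, with mean $-1/(8r)$ and variance $O(r^{-2})$. Hence $|\langle J,Z^0\rangle|\ge\sqrt r/(10\mu)$. For small $\delta$ we obtain $|j|\ge\sqrt r/(20\mu)-C\mu$. This contradicts (16) when $c_0$ is small, and the claim follows.

A step along the leading singular pair of $\Gamma$ lowers the loss by at least $\|\Gamma\|_{op}^2/10$. Passing from rank $r$ to rank $r+1$ therefore gains at least $\delta^2\mu^2/40$.

*Second parameter.* Let $\Theta^*=\mu'\operatorname{diag}(I_{r+1},0)$ with $\mu'=\delta\mu/40$. The rank $r+1$ fit has norm at most $\sqrt{r+1}(\mu'+C)$. Its $(r+1)$st singular value is thus at most $2\mu'$. By stationarity, deleting this component raises the loss by at most $\frac52(2\mu')^2=\delta^2\mu^2/160$.

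If the penalty increment from $r$ to $r+1$ is less than $\delta^2\mu^2/80$, selection fails at the first parameter. Otherwise it fails at the second.

**Part (c).** Put $k=32r$ and $s=r+k+1$. Let $J=k^{-1/2}\operatorname{diag}(0_r,I_k,0)$ and $E=\operatorname{diag}(0_{r+k},1)$. Take $n=s^2$ covariates whose Gram operator is the orthogonal projection onto the complement of $V=(J-E)/\sqrt2$. Since $\|V\|_{(8r)}^2\le5/8$, (B2) holds with $\kappa=3/16$ and $K=1$.

Let $O$ be a uniformly distributed $k\times r$ matrix with orthonormal columns. Put $\tau^2=\sqrt k/32$ and
$$\Theta_0=\begin{pmatrix}\tau I_r&O^\top&0\\O&OO^\top/\tau&0\\0&0&0\end{pmatrix},\qquad\Theta_1=\tau\operatorname{diag}(I_r,0_k,1).$$
These matrices have ranks $r$ and $r+1$, and their nonzero singular values are at least $\tau\asymp r^{1/4}$. Moreover, $\mathbb E\Theta_0-\Theta_1=\tau(J-E)$ lies in the kernel of the design.

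For large $r$, the map $O\mapsto\Theta_0$ is $4$-Lipschitz. A centered $1$-Lipschitz function of a Haar matrix in $SO(k)$ is sub-Gaussian with variance proxy $C/k$ [22, Chapter 5]. After multiplying both matrices by $c\sqrt{k/n}$, the noise
$$w_i=\langle X_i,\Theta_0-\mathbb E\Theta_0\rangle$$
is therefore sub-Gaussian.

The data generated by $\Theta_1$ with this noise have the same law as the noiseless data generated by the random parameter $\Theta_0$. Any selector errs with probability at least $1/2$ in one of these two experiments. In the second case, it does so for some fixed value of $O$. ∎
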